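# THE MAXIMUM HEREDITARY SUBGRAPH PROBLEM FOR PERFECT GRAPHS

Claude

*Autonomous unpublished manuscript*

We classify, for all hereditary properties, the problem of finding a largest induced subgraph with the property in a perfect graph. If the property agrees with one of six basic properties up to the deletion of a bounded number of nodes, the problem can be solved in polynomial time within an additive constant. For every other property there is an $\varepsilon>0$ such that estimating the optimum within $\varepsilon n$ is NP-hard. The six basic problems can be solved exactly; in particular, we find a maximum weight split subgraph of a perfect graph in polynomial time. No exact dichotomy exists: if $\mathrm P\ne\mathrm{NP}$, some properties close to the split graphs give problems that are neither polynomial nor NP-hard.

*Keywords:* Perfect graph, hereditary property, node deletion, split graph

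## 1. Introduction

All graphs are finite and simple, and all subgraphs are induced. We write $G(U)$ for the subgraph of $G$ on the node set $U$, and $n$ for the number of nodes of $G$. A *clique* is any set of pairwise adjacent nodes, not necessarily maximal, and $\alpha(G)$ is the largest size of an independent set. The disjoint union of $G$ and $H$ is $G+H$, that of $t$ copies of $G$ is $tG$, and the complement of $G$ is $\overline G$. A graph is *perfect* if each of its subgraphs can be colored with as many colors as its largest clique has nodes. It is *split* if its nodes can be partitioned into a clique and an independent set.

A *property* $\Pi$ is a class of graphs that contains the null graph and is closed under isomorphism and node deletion. For a fixed $\Pi$, the *maximum $\Pi$-subgraph problem* asks for a largest set $U$ with $G(U)\in\Pi$. We denote its size by $\mathrm{opt}_\Pi(G)$. The input $G$ will always be perfect, so we assume throughout that $\Pi$ consists of perfect graphs. In the weighted version the nodes have nonnegative integer weights.

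On general graphs, Lewis and Yannakakis [16] proved that every nontrivial problem of this kind is NP-hard; see [17] for hardness of approximation. Perfect graphs escape this theorem, since Grötschel, Lovász and Schrijver [11] find their maximum cliques and independent sets in polynomial time. This fact led Yannakakis and Gavril [20] to ask about $k$-colorable subgraphs of perfect graphs. They solved that problem on chordal graphs for fixed $k$, and obtained maximum induced forests as a special case. The broader question, which other optimization problems become easier on perfect graphs, was posed by Hajiaghayi [12].

The closest earlier classification is that of Yannakakis [18] for bipartite inputs. There a nontrivial problem is polynomial if the bipartite members of $\Pi$ have a bounded number of distinct neighborhoods, and NP-hard otherwise. The hardness carries over to perfect graphs, but this does not decide the properties that are easy or trivial on bipartite graphs. Some of these have been settled separately. The $k$-colorable subgraph problem is NP-hard on perfect graphs for fixed $k\ge2$ [1,13], and APX-hard for $k=2$ [7]. Many individual properties have been studied on chordal graphs [4,5], and parameterized algorithms for perfect graphs appear in [14]. A maximum split subgraph can be found in polynomial time in a chordal graph [8]. In a perfect graph it can be found in time $n^{O(\log n)}$ by combining [11] with the separating partitions of [6,19].

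Here we treat all properties. We call the following six classes *basic*:

- the class $\mathcal O$ containing only the null graph;
- the edgeless graphs $\mathcal I$, the complete graphs $\mathcal K$, and their union $\mathcal I\cup\mathcal K$;
- the split graphs $\mathcal S$;
- the class $\mathcal P$ of all perfect graphs.

A property $\Pi$ is *near* a class $\mathcal C$ if $\mathcal C\subseteq\Pi$ and, for some constant $c$, every graph in $\Pi$ can be turned into a member of $\mathcal C$ by deleting at most $c$ nodes.

Our main result, Theorem 3.6, says that a property near a basic class can be optimized within an additive constant, and that for any other property it is NP-hard to achieve an error of $\varepsilon n$, for some $\varepsilon>0$. The additive constant is needed only for properties near $\mathcal S$ and different from it. In Section 4 we show that the exact problems for these properties have every possible complexity, up to polynomial-time equivalence. Thus, unless $\mathrm P=\mathrm{NP}$, the exact dichotomies of [16,18] have no analogue for perfect graphs.

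As special cases, the problem is NP-hard on perfect graphs for complete bipartite subgraphs, for complete split subgraphs, and for $H$-free subgraphs whenever $H$ is perfect and has at least three nodes. For fixed $r$ and $\ell$, covering the most nodes with $r$ independent sets and $\ell$ cliques is polynomial when $r,\ell\le1$ and NP-hard otherwise.

## 2. Split subgraphs

We use the theorem of [11] that a maximum weight clique and a maximum weight independent set of a perfect graph can be found in polynomial time. The weights may be arbitrary integers written in binary, since nodes of negative weight can be discarded.

Let $G$ be a weighted perfect graph. A heaviest clique and a heaviest independent set may share a node, so they need not give a heaviest split subgraph. We shall construct a short list of cliques $Q_1,Q_2,\dots$ that contains a best partner for every independent set. The dimension argument is modeled on the coloring algorithm of [11], and the list is a representative set in the spirit of [3]. We identify sets of nodes with their incidence vectors. Thus $Q\cdot S\in\{0,1\}$ for every clique $Q$ and independent set $S$.

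Let $Q_1$ be a heaviest clique of $G$, and suppose that $Q_1,\dots,Q_i$ have been found. Let $\mathcal F_i$ be the family of independent sets that meet all of them, and let $L_i$ be the linear span of $\mathcal F_i$. Put $q=Q_1+\dots+Q_i$. Every independent set $S$ satisfies $q\cdot S\le i$, with equality exactly when $S\in\mathcal F_i$. Hence we can test whether $\mathcal F_i$ is empty. If it is, we stop.

Otherwise we can maximize any integer linear function $a\cdot S$ over $\mathcal F_i$, by using the weights $a+Mq$ with $M=1+\sum_v|a_v|$. This lets us find a basis $S_1,\dots,S_r$ of $L_i$ consisting of members of $\mathcal F_i$. Given the sets found so far, compute an integer basis of their orthogonal complement by Gaussian elimination. For each vector $a$ of that basis, maximize $a\cdot S$ and $-a\cdot S$ over $\mathcal F_i$. A nonzero value yields a new linearly independent set. If all values are zero, the sets already span $L_i$.

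Now find a heaviest clique in each of $G-S_1,\dots,G-S_r$, and let $Q_{i+1}$ be the heaviest of these. We claim that

$$Q_{i+1}\text{ is at least as heavy as any clique that misses some member of }\mathcal F_i. \tag{1}$$

Indeed, let the clique $Q$ miss $S\in\mathcal F_i$, and write $S=\sum_j\lambda_jS_j$. Taking the inner product with $Q_1$ gives $\sum_j\lambda_j=1$. If $Q$ met every $S_j$, we would have $Q\cdot S=\sum_j\lambda_j=1$. So $Q$ is a clique of some $G-S_j$, which proves (1).

The vector $Q_1-Q_{i+1}$ is orthogonal to $L_{i+1}$. It is not orthogonal to $L_i$, because $Q_{i+1}$ misses some $S_j$. Hence $\dim L_{i+1}<\dim L_i$, and the process stops with at most $n+1$ cliques.

Finally, let $S$ be any independent set. Since the last family is empty, some clique in the list misses $S$. Let $Q_j$ be the first one. Either $j=1$, or $S\in\mathcal F_{j-1}$ and (1) applies. In both cases $Q_j$ is a heaviest clique of $G-S$. We have proved the following.

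**Theorem 2.1.** *Given a weighted perfect graph $G$, one can construct in polynomial time a list of at most $n+1$ cliques that contains, for every independent set $S$, a maximum weight clique of $G-S$.*

**Corollary 2.2.** *A maximum weight split subgraph of a perfect graph can be found in polynomial time.*

**Proof.** Combine each listed clique $Q$ with a heaviest independent set of $G-Q$, and return the best result. The clique of an optimal solution can be replaced, without loss of weight, by a listed clique that misses its independent set. □

The exact algorithms for the four smaller basic classes extend to all properties near them.

**Theorem 2.3.** *If $\Pi$ is near $\mathcal O$, $\mathcal I$, $\mathcal K$ or $\mathcal I\cup\mathcal K$, then a maximum weight $\Pi$-subgraph of a perfect graph can be found in polynomial time.*

**Proof.** Every solution is a disjoint union $X\cup W$, where $|X|\le c$ and $W$ is an independent set or a clique. We find the best solution with $W$ independent. The other case follows by complementation.

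The *type* of a node outside $X$ is its set of neighbors in $X$. The graph $G(X\cup W)$ is determined by $G(X)$ and the vector $m$ that counts the nodes of each type in $W$. For fixed $G(X)$, the vectors giving graphs outside $\Pi$ form an upward closed set, which has finitely many minimal elements by Dickson's lemma. There are also only finitely many possibilities for $G(X)$. Hence there is a constant $p$ such that membership in $\Pi$ is unchanged when all entries of $m$ above $p$ are lowered to $p$.

Enumerate all disjoint sets $X,Y$ such that $|X|\le c$, the set $Y$ is independent with at most $p$ nodes of each type, and $G(X\cup Y)\in\Pi$. These sets have bounded size, so the last condition is read from a finite table. For each pair, consider the remaining nodes that have no neighbor in $Y$ and whose type occurs $p$ times in $Y$. Add a heaviest independent set of these nodes to $X\cup Y$.

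Every resulting graph is in $\Pi$. An optimal solution $X\cup W$ is matched when $Y$ consists of $p$ nodes of $W$ of each type, or of all of them if there are fewer. □

## 3. General subgraphs

We call $\Pi$ *hard* if, for some $\varepsilon>0$, it is NP-hard to estimate $\mathrm{opt}_\Pi(G)$ within an additive error $\varepsilon n$ on perfect graphs $G$.

We use three standard facts (see [10]). Bipartite graphs are perfect. Complements of perfect graphs are perfect. Gluing two perfect graphs along a clique gives a perfect graph; in particular, we may add a node whose neighborhood is a clique. By the second fact, $\Pi$ is hard if and only if $\overline\Pi=\{\overline G:G\in\Pi\}$ is hard.

Throughout this section, $F$ is a graph with $\nu\ge1$ nodes, $\mu$ edges and maximum degree at most three. There is a $\delta>0$ such that estimating $\alpha(F)$ within $\delta\nu$ is NP-hard [2]. Our three reductions have the following form.

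**Lemma 3.1.** *Suppose that there is a constant $\gamma>0$ such that, for every fixed $N\ge1$, one can construct from $F$ in polynomial time an integer $z$ and a perfect graph $G$ with $O(\nu)$ nodes satisfying*

$$z+N\alpha(F)\ \le\ \mathrm{opt}_\Pi(G)\ \le\ z+N\alpha(F)+\gamma\nu. \tag{2}$$

*Then $\Pi$ is hard.*

**Proof.** Fix $N>2\gamma/\delta$, let $G$ have at most $\beta\nu$ nodes, and put $\varepsilon=\gamma/\beta$. If $y$ is within $\varepsilon n$ of $\mathrm{opt}_\Pi(G)$, then $(y-z)/N$ is within $2\gamma\nu/N<\delta\nu$ of $\alpha(F)$. □

The first reduction borrows from Lewis and Yannakakis [16] the idea of cutting an extremal forbidden graph at a node and attaching the two pieces to the nodes and edges of a node cover instance. Their construction need not produce a perfect graph. We restore perfection by adding chords, and we choose the forbidden graph so that the chords do no harm.

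**Lemma 3.2.** *If $\Pi\ne\mathcal P$ and $\Pi$ contains $tK_2$ for all $t$, then $\Pi$ is hard.*

**Proof.** *The forbidden graph.* The blocks of a graph are its maximal 2-connected subgraphs, its bridges and its isolated nodes. Define the *rank* of a connected graph as the pair $(s,r)$, where $s$ is the largest number of nodes in a block and $r$ is the number of blocks with $s$ nodes. Ranks are ordered lexicographically.

Choose a perfect graph outside $\Pi$ for which the largest rank $(s,r)$ of a component is as small as possible. Subject to this, choose it with the fewest isomorphism types of components of rank $(s,r)$. Write it as $mH+D$, where $H$ is connected of rank $(s,r)$ and no component of $D$ is isomorphic to $H$. The graph $D$ may be null. Our choice implies the following.

(∗) A perfect graph belongs to $\Pi$ if each of its components has rank below $(s,r)$ or is isomorphic to a component of $D$.

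Only $K_1$ and $K_2$ have rank at most $(2,1)$. Since $\Pi$ contains all $tK_2$, we have $(s,r)>(2,1)$.

We choose a block $B$ of $H$ with $s$ nodes and a node $a$ of $B$. If $r=1$, take any node of the unique such block. Otherwise, root the block tree of $H$ at a block with $s$ nodes, let $B$ be a deepest block with $s$ nodes, and let $a$ be its parent cutnode. Let $J$ be the subgraph formed by $a$ and the component of $H-a$ containing $B-a$. Put $R=H-(J-a)$, and let $b$ be a neighbor of $a$ in $B$.

Then $H$ is obtained by gluing $J$ and $R$ at $a$. The graph $R$ has $r-1$ blocks with $s$ nodes and no larger block. The only block of $J$ with $s$ nodes is $B$, so all blocks of $J-a$ and $J-b$ have fewer than $s$ nodes.

*The construction.* Obtain $F'$ from $F$ by replacing every edge $uv$ with a path $u,p,q,p',q',v$ through four new nodes. Subdividing an edge twice raises the minimum size of a node cover by one. Hence the minimum node cover of $F'$ has size

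$$\tau=\nu-\alpha(F)+2\mu\le4\nu .$$

Call the nodes $p,p'$ *light* and all other nodes of $F'$ *heavy*. Every edge of $F'$ has a heavy end. Let $F''$ be $F'$ with the chord $pp'$ added on each path. Each node $q$ now has a clique as its neighborhood. Deleting all these nodes leaves $F$ with every edge replaced by a path of length four, which is bipartite. Thus $F''$ is perfect.

Build $G_0$ from $F''$ as follows. At every heavy node $x$, attach a copy $R_x$ of $R$, identifying $a$ with $x$. Write every edge of $F'$ as $xy$ with $x$ heavy, and attach one copy $J_{xy}$ of $J$, identifying $a$ with $x$ and $b$ with $y$. No copy of $J$ is attached to a chord. All gluings are along cliques, so $G_0$ is perfect. For each edge $xy$ of $F'$, the nodes of $R_x$ and $J_{xy}$ together induce $H$.

If $G_0-Z$ contains no copy of $H$, then $|Z|\ge\tau$. To see this, replace every node of $Z$ that lies in some $R_x$ or $J_{xy}$, but not in $F'$, by the corresponding $x$. The result is a node cover of $F'$.

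Conversely, let $Z$ be a node cover of $F'$. We claim that every component of $G_0-Z$ has rank below $(s,r)$. Each $J_{xy}$ loses $x$ or $y$, and the only surviving edges of $F''$ are chords, which are pairwise disjoint. So a component is of one of two kinds.

- It contains at most one node of $F'$. Then its blocks come from at most one copy of $R$ and from copies of $J-a$ and $J-b$. At most $r-1$ of them have $s$ nodes, and none is larger.
- Its nodes in $F'$ are the two light ends of a chord. Then its blocks are the chord and blocks with fewer than $s$ nodes. If $s\ge3$, no block has $s$ nodes. If $s=2$, the rank is $(2,1)<(s,r)$.

This proves the claim.

*The optimum.* Let $G$ consist of $N$ disjoint copies of $G_0$ and $4N\nu$ copies of $D$. By the claim and (∗), deleting $N\tau$ nodes suffices to reach $\Pi$.

Now suppose that $G-Z\in\Pi$. If $Z$ meets every copy of $D$, then $|Z|\ge4N\nu\ge N\tau$. Otherwise, since $mH+D\notin\Pi$, fewer than $m$ copies of $G_0$ retain a copy of $H$. Hence $|Z|\ge(N-m)\tau\ge N\tau-4m\nu$. Thus (2) holds with $z=n-N(\nu+2\mu)$ and $\gamma=4m$. □

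The other two reductions share some notation. For every node $v$ of $F$ we take a set $X_v$ of $N$ nodes. The union $X$ of these disjoint sets will be independent in $G$. We fix an order on the two ends of each edge of $F$.

Given a constant $h$ and a set $U$ of nodes of $G$, call $v$ *large* if $|U\cap X_v|\ge h$. Let $e$ be the number of edges of $F$ with two large ends. Removing one end of each such edge from the set of large nodes leaves an independent set. So there are at most $\alpha(F)+e$ large nodes, and

$$|U\cap X|\le N\alpha(F)+Ne+h\nu. \tag{3}$$

**Lemma 3.3.** *If $\Pi$ contains $K_{t,t}$ for all $t$, and $hK_2\notin\Pi$ for some $h$, then $\Pi$ is hard.*

**Proof.** For every edge $uv$ of $F$ and every pair $(x,y)\in X_u\times X_v$, add a *bundle* of $N$ disjoint paths $a,b,c,d$. In each path, join $b$ and $c$ to all of $X$. Join $a$ to $x$ and to all of $X-X_u$, and join $d$ to $y$ and to all of $X-X_v$. There are no edges between different paths. Let $G$ be the resulting graph and $g=N^3\mu$ the number of paths.

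The graph $G$ is 3-colorable. To prove it perfect, it therefore suffices to find a triangle among the nodes of every odd cycle. Such a cycle meets $X$, and its nodes in $X$ cut it into nonempty segments, each contained in one path. Since the cycle is odd, some segment has an even number of nodes, that is, two or four. This segment has an end whose neighbor in the segment is $b$ or $c$. That end, that neighbor, and the node of $X$ next to the end on the cycle form a triangle.

Let $I$ be a maximum independent set of $F$. Keep $X_v$ for all $v\in I$. In each path belonging to an edge $uv$, keep $\{a,c\}$ if $u\notin I$. Otherwise $v\notin I$, and we keep $\{b,d\}$. The kept nodes induce a complete bipartite graph with $2g+N\alpha(F)$ nodes.

Conversely, let $G(U)\in\Pi$. Call a bundle *dead* if $U$ contains none of its $a$-nodes and $d$-nodes. We claim that every edge $uv$ with two large ends has a dead bundle. Suppose not, and choose distinct nodes $x_1,\dots,x_h\in U\cap X_u$ and $y_1,\dots,y_h\in U\cap X_v$. If for every $i$ the set $U$ contains an $a$-node of some bundle $(x_i,y_j)$, then these $h$ nodes and the $x_i$ induce $hK_2$. Otherwise there is an $i$ such that $U$ contains a $d$-node of the bundle $(x_i,y_j)$ for every $j$. These $h$ nodes and the $y_j$ induce $hK_2$. Both cases are impossible.

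The set $U$ contains two consecutive nodes in fewer than $h$ of the paths, again because $hK_2\notin\Pi$. From every other path it takes at most two nodes, and at most one if the bundle is dead. Hence $|U-X|\le2g-Ne+3h$. Together with (3), this gives (2) with $z=2g$ and $\gamma=4h$. □

**Lemma 3.4.** *Suppose that $\Pi$ contains $K_t+tK_1$ for all $t$, that some split graph $H$ is not in $\Pi$, and that $\overline{hK_2}\notin\Pi$ for some $h$. Then $\Pi$ is hard.*

**Proof.** Increasing $h$, we may assume that $H$ has at most $h$ nodes. For every edge $uv$ of $F$ and all subsets $P\subseteq X_u$ and $Q\subseteq X_v$, add a *bundle* of $N+2h$ pairs $\{a,d\}$. The neighborhood of $a$ in $X$ is $P$, and that of $d$ is $Q$. Any two added nodes are adjacent unless they form a pair. Let $G$ be the resulting graph and $g$ the number of pairs.

The graph $G-X=\overline{gK_2}$ is perfect. A node of $X$ is adjacent to at most one node of each pair, so its neighborhood is a clique. Thus $G$ is perfect.

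Let $I$ be a maximum independent set of $F$. Keep $X_v$ for all $v\in I$. From each pair belonging to an edge $uv$, keep $a$ if $u\notin I$ and $d$ otherwise. This gives a clique of $g$ nodes and $N\alpha(F)$ isolated nodes, which is a member of $\Pi$.

Conversely, let $G(U)\in\Pi$. Call a bundle *dead* if $U$ meets fewer than $2h$ of its pairs. Suppose that an edge $uv$ with two large ends has no dead bundle. Then each of its bundles has at least $h$ of its $a$-nodes or at least $h$ of its $d$-nodes in $U$. Either every $P$ occurs in a bundle of the first kind, or there is a $P$ for which all bundles $(P,Q)$ are of the second kind. In both cases, for one end $w$ of $uv$, the set $U-X$ contains a clique in which every subset of $X_w$ is the neighborhood in $X$ of at least $h$ nodes.

Map the independent part of $H$ injectively into $U\cap X_w$. Then map the nodes of its clique to distinct nodes with the required neighborhoods. This embeds $H$ in $G(U)$, a contradiction.

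Hence $U$ misses at least $Ne$ pairs. It contains fewer than $h$ pairs entirely, because $\overline{hK_2}\notin\Pi$. So $|U-X|\le g-Ne+h$, and (3) gives (2) with $z=g$ and $\gamma=2h$. □

A standard Ramsey argument describes the properties that escape these reductions. We use the theorem of Földes and Hammer [9] that a graph is split if and only if it contains none of $2K_2$, $C_4$ and $C_5$.

**Lemma 3.5.** *For every $h\ge2$ there is a constant $c$ with the following property. Let $G$ be a perfect graph containing none of $hK_2$, $K_{h,h}$ and their complements.*

(i) *$G$ can be made split by deleting at most $c$ nodes.*

(ii) *If $G$ also contains neither $K_h+hK_1$ nor its complement, then $G$ can be made complete or edgeless by deleting at most $c$ nodes.*

**Proof.** (i) Take a maximal family $T_1,\dots,T_m$ of disjoint sets inducing $2K_2$ or $C_4$. Deleting them leaves a split graph, so it suffices to bound $m$. Write $T_i=\{v_i^1,\dots,v_i^4\}$, and color each pair $i<j$ by the labeled graph on $T_i\cup T_j$. If $m$ is large enough, Ramsey's theorem gives $2h$ sets all of whose pairs have the same color. Rename them $T_1,\dots,T_{2h}$, preserving their order. They all induce the same labeled graph, and each *row* $\{v_1^k,\dots,v_{2h}^k\}$ is a clique or an independent set.

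Since $G(T_1)$ is not split, it has two adjacent nodes in independent rows or two nonadjacent nodes in clique rows. By complementation we may assume the former, for rows $k$ and $l$. Then $v_i^k$ is adjacent to $v_i^l$ for all $i$. If there is no other edge between these rows, they contain $hK_2$. Otherwise, after possibly exchanging $k$ and $l$, the node $v_i^k$ is adjacent to $v_j^l$ for all $i<j$. The first half of row $k$ and the second half of row $l$ then induce $K_{h,h}$. Both cases are excluded.

(ii) Consider the split graph obtained in (i). If its clique and its independent set are both large enough, the bipartite Ramsey theorem gives $h$ nodes in each with all or none of the edges between them. This is excluded, so one of the two parts has bounded size and can be deleted as well. □

**Theorem 3.6.** *Let $\Pi$ be any property.*

(a) *If $\Pi$ is near a basic class, then for some constant $c$ a $\Pi$-subgraph with at least $\mathrm{opt}_\Pi(G)-c$ nodes can be found in polynomial time in any perfect graph $G$. If the basic class is not $\mathcal S$, or if $\Pi=\mathcal S$, the problem can be solved exactly in polynomial time, even with weights.*

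(b) *If $\Pi$ is not near a basic class, then for some $\varepsilon>0$ it is NP-hard to estimate $\mathrm{opt}_\Pi(G)$ within $\varepsilon n$ on perfect graphs.*

**Proof.** (a) The only property near $\mathcal P$ is $\mathcal P$ itself, which is trivial. If $\Pi$ is near $\mathcal S$ with constant $c$, a maximum split subgraph belongs to $\Pi$ and has at least $\mathrm{opt}_\Pi(G)-c$ nodes, so Corollary 2.2 applies. Theorem 2.3 covers the other four classes.

(b) Suppose that $\Pi\neq\mathcal P$ and that none of Lemmas 3.2–3.4 applies to $\Pi$ or to $\overline\Pi$. We show that $\Pi$ is near a basic class.

Since Lemma 3.2 does not apply, $\Pi$ excludes $hK_2$ and its complement for all large $h$. Since Lemma 3.3 does not apply, it then also excludes $K_{h,h}$ and its complement for all large $h$. If $\mathcal S\subseteq\Pi$, Lemma 3.5(i) shows that $\Pi$ is near $\mathcal S$.

Otherwise both $\Pi$ and $\overline\Pi$ exclude a split graph. Since Lemma 3.4 does not apply, $\Pi$ excludes $K_h+hK_1$ and its complement for all large $h$. By Lemma 3.5(ii), every member of $\Pi$ becomes complete or edgeless after a bounded number of deletions. If $\mathcal K\not\subseteq\Pi$, the complete graphs in $\Pi$ have bounded size, and similarly for $\mathcal I$. Hence $\Pi$ is near the union of those classes among $\mathcal O,\mathcal I,\mathcal K$ that it contains. □

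For several familiar families of properties the classification is exact.

**Corollary 3.7.** (i) *A property closed under disjoint union is hard unless it is $\mathcal O$, $\mathcal I$ or $\mathcal P$.*

(ii) *For a nonnull perfect graph $H$, the maximum $H$-free subgraph problem on perfect graphs is polynomial if $H$ has at most two nodes, and hard otherwise.*

(iii) *If $\Pi$ consists of the perfect graphs avoiding two given subgraphs, then the problem is exactly solvable in polynomial time if $\Pi$ is near a basic class, and hard otherwise.*

**Proof.** (i) Such a property is $\mathcal O$ or $\mathcal I$, or it contains all $tK_2$. Apply Lemma 3.2.

For the other parts, observe that a property near a basic class other than $\mathcal P$ excludes $tK_2$, $2K_t$, $K_{t,t}$ and $\overline{tK_2}$ for large $t$.

(ii) A common subgraph of these four graphs has at most two nodes. If $H$ has at most two nodes, then $\Pi$ is $\mathcal O$, $\mathcal I$ or $\mathcal K$.

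(iii) It suffices to show that if $\Pi$ is near $\mathcal S$, then $\Pi=\mathcal S$. In this case neither forbidden graph is split, and each of the four graphs above contains one of them. A nonsplit subgraph of $tK_2$ or $2K_t$ contains $2K_2$, whereas $K_{t,t}$ and $\overline{tK_2}$ do not contain $2K_2$. So one forbidden graph lies in both $tK_2$ and $2K_t$, and must be $2K_2$. By complementation the other is $C_4$. □

## 4. Nearly split subgraphs

It remains to discuss the exact problem for properties near $\mathcal S$. We first show that the additive constant is needed even when membership in $\Pi$ is easy to test.

**Theorem 4.1.** *Let $\Pi$ consist of the split graphs and the subgraphs of $K_3+K_t+tK_1$, $t\ge1$. Then $\Pi$ is near $\mathcal S$, and the maximum $\Pi$-subgraph problem on perfect graphs is NP-hard.*

**Proof.** Two deletions make any member of $\Pi$ split. For hardness we reduce from 3-Satisfiability. Take a formula with $p\ge6$ variables and $q$ clauses, each clause having three distinct variables.

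The graph $G$ has a node for every literal, and two of these are adjacent unless they are complementary. For every clause it has a triangle with one node for each literal $\lambda$ of the clause, and this node is joined to the literal node $\bar\lambda$. There is also one isolated triangle. A clause triangle and its three attached literal nodes induce the complement of a bipartite graph, glued to the rest along a clique. Thus $G$ is perfect. We claim that $\mathrm{opt}_\Pi(G)\ge p+q+3$ if and only if the formula is satisfiable.

Given a satisfying assignment, take the $p$ true literal nodes, one node representing a true literal in each clause triangle, and the isolated triangle. They induce $K_p+qK_1+K_3$.

Conversely, let $G(U)\in\Pi$ with $|U|\ge p+q+3$. Suppose first that $G(U)$ is split. If its clique consists of literal nodes, then $U$ has at most $q+1$ triangle nodes. It also has at most $p+1$ literal nodes, since two complementary pairs induce $C_4$. If its clique contains a triangle node, the clique has at most three nodes, so $|U|\le3+\alpha(G)\le q+6$. In both cases $U$ is too small.

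Hence $G(U)$ is a disjoint union of cliques, at most two of which have an edge. So $U$ has at most $q+5$ triangle nodes, and therefore at least four literal nodes. These must be pairwise adjacent, since a complementary pair and a third literal node induce a path. They form a whole component, because a triangle node has at most one literal neighbor. Thus at most one triangle contributes more than one node. The bound on $|U|$ now forces $U$ to contain one literal of every variable and to meet every triangle. The chosen literals satisfy all clauses. □

**Theorem 4.2.** *For every language $L\subseteq\{0,1\}^*$ there is a property $\Pi_L$ near $\mathcal S$ such that the maximum $\Pi_L$-subgraph problem on perfect graphs is equivalent to $L$ under polynomial-time Turing reductions.*

**Proof.** We first encode strings as split graphs. For a string $x$ of length $k$, take a cycle of length $\ell=2k+8$. Attach $5,3,0,0,0,0,0,0$ leaves to its first eight nodes. For each successive bit of $x$, attach $2,0$ leaves to the next two nodes if the bit is 1, and $0,2$ leaves if it is 0. The resulting bipartite graph $B_x$ has $2\ell$ nodes. The nodes with five and three leaves mark the origin and direction of the cycle, so $x$ can be read off from $B_x$.

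Let $\mathcal B_L$ consist of

- all forests;
- all bipartite graphs with exactly one cycle, of length $\ell$ say, and fewer than $2\ell$ nodes;
- the graphs $B_x$ with $x\in L$.

This class is closed under node deletion, and $B_x\in\mathcal B_L$ if and only if $x\in L$. Let $\mathcal W_L$ be the class of graphs that can be partitioned into a clique and an independent set so that erasing the edges of the clique leaves a member of $\mathcal B_L$. It too is closed under node deletion.

Two split partitions of a graph differ by moving at most one node in each direction. Hence all of them can be listed in polynomial time, and membership in $\mathcal W_L$ can be tested in polynomial time with an oracle for $L$.

Let $W_x$ be obtained from $B_x$ by turning one side into a clique. Every node of this clique has a neighbor on the other side, and every node of the other side has at least two nonneighbors in the clique. So no node can be moved or exchanged, and the split partition is unique. Therefore $W_x\in\mathcal W_L$ if and only if $x\in L$.

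Now let $\Pi_0$ be the class of perfect graphs that become split on deleting a clique or an independent set of at most three nodes. Define

$$\Pi_L=\Pi_0\cup\{K_3+K_2+W:\ W\in\mathcal W_L\}.$$

Deleting a node of $K_3+K_2$ from a graph of the second kind gives a member of $\Pi_0$. So $\Pi_L$ is a property, and it is near $\mathcal S$ with constant three.

We claim that $K_3+K_2+W_x\notin\Pi_0$. To make this graph split, two of its three components must become edgeless. Since $W_x$ contains $K_4$, the only way to do this with three deletions is to remove two nodes of $K_3$ and one node of $K_2$. These form neither a clique nor an independent set, which proves the claim. Consequently $x\in L$ if and only if $K_3+K_2+W_x\in\Pi_L$, that is, if and only if the optimum for this graph uses all its nodes. This reduces $L$ to our problem.

For the converse, let $G$ be perfect. Find a maximum split subgraph by Corollary 2.2, and let $s$ be its size. Then $s\le\mathrm{opt}_{\Pi_L}(G)\le s+3$. If $n-s\ge6$, some three of the remaining nodes form a clique or an independent set. Adding them gives a member of $\Pi_0$ with $s+3$ nodes, which is optimal. If $n-s\le5$, we try all deletions of at most five nodes. Each resulting graph is perfect, and its membership in $\Pi_L$ can be tested in polynomial time with an oracle for $L$. □

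Ladner [15] proved that, if $\mathrm P\ne\mathrm{NP}$, some language in $\mathrm{NP}-\mathrm P$ is not NP-hard under polynomial-time Turing reductions. Taking it as $L$ gives the following.

**Corollary 4.3.** *If $\mathrm P\ne\mathrm{NP}$, there is a property $\Pi$ for which the maximum $\Pi$-subgraph problem on perfect graphs is neither polynomially solvable nor NP-hard.*

We do not know whether such a property can be defined by finitely many forbidden subgraphs. By Theorem 3.6 it would have to be near $\mathcal S$, and by Corollary 3.7 it would need at least three of them.
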